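# Matroid Median on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the matroid median problem, one opens an independent set of facilities in a metric space and minimizes the total distance from the clients to that set. Its special cases $k$-median and red-blue median can be solved exactly on trees. We show that matroid median on trees is NP-hard to approximate within a factor of $1.43$. This holds on trees of depth two with unit edges and weighted clients, and for the matroid in which each server must be placed at one of at most two sites.

The constant is nearly right for the class of instances that we use. For unit-length trees of depth two with clients only at leaves and a free facility at the root, we give a randomized $1.48$-approximation under any matroid. The natural LP has integrality gap $2$ on this class.

We also show that the problem is APX-hard on the line, and on well-separated copies of any fixed triangle that is not an ultrametric. On ultrametrics, the natural LP is exact.

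## 1 Introduction

Many location problems become easy on trees. There, $k$-median [16] and uncapacitated facility location [17] are solvable in polynomial time. In the Euclidean plane [2] and in planar graphs [7], $k$-median has an approximation scheme.

Hajiaghayi et al. [13] considered facilities of two *types*, with a quota for each type, as a model for placing servers in a content distribution network. Krishnaswamy et al. [18] allowed any number of types and, more generally, any matroid constraint. They gave a 16-approximation for this *Matroid Median* problem. They also pointed out that dynamic programming solves the cases of one or two types on a tree, whereas a tree seems to offer no help with a general matroid. To our knowledge, no hardness of approximation was known on trees.

We show that their impression was correct. Our main result is that Matroid Median on trees has no $1.43$-approximation unless $\mathrm P=\mathrm{NP}$.

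### 1.1 Our Results and Techniques

Call an instance *shallow* if:

- its metric is a rooted tree of depth at most two with unit edges;
- only leaves have clients, which may be weighted;
- the root has a facility that can be added to every independent set.

Theorem 3.1 proves the $1.43$ lower bound for shallow instances in which every type has quota one and at most two sites.

The reduction uses two features of a star. If its center is open, a client at a closed leaf pays $1$ instead of $2$. And closing a leaf releases a server, which may open the center of a different star. Hence one open center halves the price of many others. The proof has two stages.

- We build four levels of stars, indexed by sequences of sets from a hard coverage instance. Each level supplies the servers for the next. A perfect cover gives a solution that obtains every server at the low price.
- If there is no good cover, a solution has two ways to proceed. It can use cheap servers, but these come in correlated batches and cover the same points repeatedly. Or it can spread its servers out and pay double. We choose the weights so that every mixture of the two is expensive.

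Lagrangian relaxation of the quotas gives a facility location problem, which is exactly solvable on trees. So even an exact solver for the relaxed problem cannot be turned into an algorithm that loses less than $1.43$, unless $\mathrm P=\mathrm{NP}$.

We next give a randomized $1.48$-approximation for shallow instances under an arbitrary matroid (Theorem 4.1). We split the cost into a submodular saving from open centers and a price for opening them. We then run a continuous greedy algorithm and stop it early.

Finally, we locate where hardness begins. Separated copies of any one non-ultrametric triangle make the problem APX-hard (Theorem 5.1). In particular it is APX-hard on the line, with unit weights. On ultrametrics the natural LP is exact (Theorem 5.2).

These results fall short of an exact threshold. For shallow instances we leave a gap between $1.43$ and $1.48$. Our algorithm does not cover arbitrary trees, and we do not improve the known bounds for general metrics.

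### 1.2 Related Work

For general metrics, the ratio $16$ of [18] was improved to $9$ by Charikar and Li [4], to $8$ by Swamy [25], and to $7.081$ by Krishnaswamy, Li and Sandeep [19]. Friggstad and Zhang [11] obtained $5+\epsilon$ for two types. Matroid Median inherits the $1+2/e$ hardness of $k$-median [15], and a recent preprint matches that bound for $k$-median [21]. This hardness says nothing about trees, where $k$-median is easy.

Chen et al. [6] showed that matroid *center* is NP-hard on the line. Our reduction in Section 5 is in a similar spirit.

Reductions from coverage to location problems go back to Guha and Khuller [12] and rest on Feige's construction [9]. Composing coverage instances over several levels follows Halperin and Krauthgamer [14]. The closest precedent is the hardness of multilevel facility location by Krishnaswamy and Sviridenko [20]. There the levels are part of the problem. Here they must be simulated by quotas, and a solution can skip any level by paying twice as much for a server.

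Our algorithm uses continuous greedy [3] for a submodular plus linear objective [24], with the distorted weights of Feldman [10]. The proof for ultrametrics is a direct application of the two-laminar-families argument of [18].

## 2 Preliminaries

An instance consists of a finite metric $(V,d)$, client weights $w:V\to\mathbb Q_{\ge0}$, a set $F$ of facilities, and a matroid $\mathcal M$ on $F$ given by an independence oracle. Each facility is located at a vertex, and several may share a vertex. The goal is an independent set $S$ minimizing $\sum_v w_v\,d(v,S)$. We write $\mathsf{Opt}$ for the optimum value.

In a *typed* instance, $\mathcal M$ is a partition matroid. Its parts are the *types*, their bounds are the *quotas*, and the locations of a type's facilities are its *sites*.

**Remark.** In [18], $F=V$ and all weights are $1$. The instances of Section 3 can be put in that form using edges of length zero. Give each facility its own vertex. Scale the weights to large, polynomially bounded integers, and replace weight $w$ by $w$ vertices that cannot be opened. The unit weights on the remaining vertices change the cost by a negligible fraction.

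### 2.1 The LP Relaxation

Let $r_{\mathcal M}$ be the rank function. The relaxation of [18] is

$$
\begin{aligned}
(\mathsf{LP})\qquad \text{minimize}\quad&\sum_{v\in V}\sum_{i\in F}w_v\,d(v,i)\,x_{vi}\\
\text{subject to}\quad&\textstyle\sum_{i}x_{vi}=1&&\forall v\in V,\\
&0\le x_{vi}\le y_i&&\forall v\in V,\ i\in F,\\
&y(S)\le r_{\mathcal M}(S)&&\forall S\subseteq F.
\end{aligned}
$$

It can be solved in polynomial time.

### 2.2 The Coverage Problem

We use a form of Feige's theorem [9] that bounds subfamilies of every size. Appendix A gives the standard proof.

**Lemma 2.1.** *For every fixed $\epsilon>0$, given a set $U$, an indexed family $\mathcal A$ of subsets of $U$ and a positive integer $k$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some $k$ members of $\mathcal A$ cover $U$.*
- *(No) Every $\mathcal B\subseteq\mathcal A$ leaves at least an $e^{-|\mathcal B|/k}-\epsilon$ fraction of $U$ uncovered.*

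## 3 The Reduction for Trees

Fix an instance $(U,\mathcal A,k)$ from Lemma 2.1 with $\epsilon=10^{-4}$, and let $n=|U|$.

### 3.1 Stage I: Building the Instance

**Step (i): Choosing the constants.** Set

$$\mu=0.43,\qquad (h_1,h_2,h_3,h_4)=(0.5,\ 0.077,\ 0.008,\ 0.002),\qquad(\kappa_1,\kappa_2,\kappa_3)=(0.5,\ 0.83,\ 0.95).$$

**Claim 3.1.** *For all $u\ge0$:*

*(a) $h_t+\kappa_{t-1}u\ge\kappa_t(1-e^{-u})$ for $t=2,3$;*

*(b) $2h_t+\kappa_{t-1}u\ge1-e^{-u}$ for $t=2,3$;*

*(c) $h_4+\kappa_3u\ge1-e^{-u}$.*

*Proof.* For $a\ge b>0$, the maximum of $a(1-e^{-u})-bu$ is $\Psi(a,b)=a-b-b\ln(a/b)$. Part (a) follows from $\Psi(0.83,0.5)<0.0766$ and $\Psi(0.95,0.83)<0.00793$. Part (b) follows from $\Psi(1,0.5)<0.1535$ and $\Psi(1,0.83)<0.0154$. Part (c) follows from $\Psi(1,0.95)<0.0013$. ∎

**Step (ii): Hubs and points.** For $t\in\{1,2,3,4\}$, a *hub of level $t$* is a sequence $s=(A_4,\dots,A_t)$ of members of $\mathcal A$. Its *parent* is obtained by deleting the last entry. The parent of a level-4 hub is the empty sequence $\varnothing$, which has level 5 and is not a hub. The *mass* of a level-$t$ hub is $m(s)=k^{-(5-t)}$, so each child of $s$ has mass $m(s)/k$.

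A *point* is a tuple $z=(z_4,z_3,z_2,z_1)\in U^4$. The hub $(A_4,\dots,A_t)$ *contains* $z$ if $z_i\in A_i$ for all $i\ge t$. The empty sequence contains every point.

**Step (iii): The tree.** Let $o$ be the root, and write $c_\varnothing=o$. The root has weight zero. All edges have length one, and the other vertices are as follows.

| Vertex | One for each | Adjacent to | Weight |
|---|---|---|---|
| center $c_s$ | hub $s$ | $o$ | $0$ |
| leaf $p_s$ | hub $s$ of level $t$ | $c_{\mathrm{parent}(s)}$ | $\mu\,h_t\,m(s)$ |
| leaf $v_z$ | point $z$ | $o$ | $2n^{-4}$ |
| leaf $p_{s,z}$ | level-1 hub $s$ and point $z$ contained in it | $c_s$ | $n^{-4}$ |

**Step (iv): The types.** Every type has quota one.

- Each hub $s$ has a type with sites $c_s$ and $p_s$.
- Each leaf $p_{s,z}$ has a type with sites $p_{s,z}$ and $v_z$.
- One further type has the single site $o$.

The instance is shallow and has polynomial size.

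**Lemma 3.1.** *In the Yes case, $\mathsf{Opt}\le1.25241$.*

*Proof.* Let $\mathcal A^*$ be a cover with $k$ members. Open the root. For each hub $s$, open $c_s$ if all entries of $s$ lie in $\mathcal A^*$, and open $p_s$ otherwise. Level $t$ then has $k^{5-t}$ closed leaves $p_s$. Each is adjacent to an open vertex, so together they pay $\mu h_t$.

Each point $z$ is contained in a level-1 hub $s$ whose center is open. Choose one such $s$, and place the server of $p_{s,z}$ at $v_z$. Place the servers of all other leaves $p_{s',z}$ at those leaves. Then $v_z$ pays nothing and $p_{s,z}$ pays $n^{-4}$.

The total cost is $1+\mu(h_1+h_2+h_3+h_4)=1+0.43\cdot0.587=1.25241$. ∎

### 3.2 Stage II: Bounding the Cost from Below

Assume the No case, and fix any feasible solution. Call a hub $s$ *open* if the facility at $c_s$ is open. Call a point *missed* if no open level-1 hub contains it. Let $M$ be the fraction of missed points, and let $P$ be the total cost paid by the leaves $p_s$.

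**Lemma 3.2.** *The solution costs at least $1+M+P$.*

*Proof.* Fix a point $z$. If no facility is open at $v_z$, then $v_z$ pays at least $2n^{-4}$. Otherwise some leaf $p_{s,z}$ has no open facility and pays at least $n^{-4}$. If $z$ is missed, then $c_s$ is closed too, and this leaf pays at least $2n^{-4}$. Summing over $z$ gives $1+M$, and none of the leaves $p_s$ has been counted. ∎

We relate $M$ and $P$ through a single quantity $X$. For a level-1 hub, let $x(s)=1$ if $s$ is open and $x(s)=0$ otherwise. For a sequence of level $2,\dots,5$, open or not, let

$$x(s)=1-\exp\Big(-\frac1k\sum_{s'\text{ child of }s}x(s')\Big).$$

Put $X=\frac1k\sum_{s\text{ of level }4}x(s)$, so that $1-x(\varnothing)=e^{-X}$.

**Lemma 3.3.** *$M\ge e^{-X}-4\epsilon$.*

*Proof.* For $t=1,\dots,5$, let $\Pi_t(z)$ be the product of $1-x(s)$ over the level-$t$ sequences $s$ that contain $z$. For a uniformly random point, $\mathbb E\,\Pi_1=M$ and $\Pi_5=e^{-X}$. It suffices to show that $\mathbb E\,\Pi_t\ge\mathbb E\,\Pi_{t+1}-\epsilon$ for $t\le4$.

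Fix the coordinates $z_i$ with $i>t$. They determine the set $\mathcal S$ of level-$t$ hubs whose parent contains $z$. Select each $s\in\mathcal S$ independently with probability $x(s)$, and let $\mathcal B$ consist of the last entries of the selected hubs. Then $\Pi_t(z)$ is the probability that $\mathcal B$ leaves $z_t$ uncovered. Moreover, $\mathbb E|\mathcal B|\le\sum_{s\in\mathcal S}x(s)$. By the No condition and Jensen's inequality,

$$\mathbb E_{z_t}\,\Pi_t(z)\ \ge\ \mathbb E\,e^{-|\mathcal B|/k}-\epsilon\ \ge\ \exp\Big(-\frac1k\sum_{s\in\mathcal S}x(s)\Big)-\epsilon .$$

Grouping $\mathcal S$ by parent shows that the last exponential equals $\Pi_{t+1}(z)$. ∎

Next we split $X$ according to where the solution pays the higher price. An open hub is a *head* if it has level 4 or its parent is closed. Following parents through open hubs, every open hub reaches a unique head. The open hubs that reach a given head, including the head itself, form its *component*.

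Let $a(s)=0$ for every closed hub, and $a(s)=1$ for every open level-1 hub. For a hub of level at least 2, put

$$u(s)=\frac1k\sum_{s'\text{ child of }s}a(s'),$$

and let $a(s)=1-e^{-u(s)}$ if $s$ is open.

**Claim 3.2.** *$X\le\sum_{s\text{ a head}}m(s)\,a(s)$.*

*Proof.* Let $D(s)$ be the sum of $m(s')a(s')$ over the heads $s'$ that are proper descendants of $s$. We prove by induction on the level that

$$m(s)\,x(s)\le m(s)\,a(s)+D(s).\tag{3.1}$$

At level 1 this is an equality. At a higher level, let $D'$ be the sum of $D(s')$ over the children $s'$ of $s$. By induction,

$$\frac1k\sum_{s'\text{ child of }s}x(s')\ \le\ u(s)+\frac{D'}{m(s)}.$$

If $s$ is open, none of its children is a head, so $D(s)=D'$. Then (3.1) follows from $1-e^{-u-b}\le(1-e^{-u})+b$ for $u,b\ge0$.

If $s$ is closed, all its open children are heads, so $D(s)=m(s)u(s)+D'$. Then (3.1) follows from $1-e^{-b}\le b$.

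Finally, sum (3.1) over level 4, where $m(s)=1/k$ and every open hub is a head. ∎

**Lemma 3.4.** *$P\ge\mu X$.*

*Proof.* If a level-$t$ hub $s$ is open, then $p_s$ is closed and pays at least $\mu h_tm(s)$. If $s$ is a head and $t\le3$, the only neighbor of $p_s$ is closed as well, so $p_s$ pays at least twice this amount.

For open hubs define $K(s)=0$ at level 1, and at level $t\ge2$ define

$$K(s)=\frac1k\sum_{s'\text{ open child of }s}\big(h_{t-1}+K(s')\big).$$

If $s$ is a head, the leaves $p_{s'}$ of the other hubs in its component pay at least $\mu\,m(s)K(s)$ in total.

We claim that every open hub $s$ of level $t$ satisfies

$$h_t+K(s)\ge\kappa_t\,a(s)\quad\text{if }t\le3,\qquad\qquad K(s)\ge\kappa_{t-1}\,u(s)\quad\text{if }t\ge2.\tag{3.2}$$

The first inequality holds at level 1 because $h_1=\kappa_1$. Summed over open children, the first inequality at level $t-1$ gives the second at level $t$. By Claim 3.1(a), the second at level $t\le3$ gives the first at level $t$. This proves (3.2).

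Now let $s$ be a head of level $t$. The payment of its component, divided by $\mu\,m(s)$, is at least:

- $2h_1=1=a(s)$ if $t=1$;
- $2h_t+\kappa_{t-1}u(s)\ge a(s)$ if $t\in\{2,3\}$, by Claim 3.1(b);
- $h_4+\kappa_3u(s)\ge a(s)$ if $t=4$, by Claim 3.1(c).

The components are disjoint, so Claim 3.2 completes the proof. ∎

The function $e^{-X}+\mu X$ is minimized at $X=\ln(1/\mu)$. Hence Lemmas 3.2–3.4 show that every solution in the No case costs at least

$$1+\mu+\mu\ln(1/\mu)-4\epsilon\ >\ 1.7925 .$$

Since $1.43\cdot1.25241<1.7910$, comparison with Lemma 3.1 gives the main result.

**Theorem 3.1.** *It is NP-hard to approximate Matroid Median on trees within a factor of $1.43$. This holds for shallow typed instances in which every type has quota one and at most two sites.*

Map each vertex to the incidence vector of the edges on its path to the root. Squared Euclidean distance then equals tree distance. So the same bound holds for the $k$-means objective with given candidate sites, in Euclidean space of unbounded dimension.

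## 4 An Algorithm for Shallow Instances

Consider a shallow instance with an arbitrary matroid. Among the non-root vertices, let $\Lambda$ be the leaves and $C$ the remaining vertices, which we call centers. We always open the free facility at the root.

Call $Y\subseteq\Lambda\cup C$ *independent* if one can choose a facility at each vertex of $Y$ so that the chosen facilities are independent in $\mathcal M$. By Rado's theorem this defines a matroid $\mathcal N$, and independence can be tested by matroid intersection [23]. Its nullity function $\nu(Y)=|Y|-r_{\mathcal N}(Y)$ is nondecreasing and supermodular.

For $H\subseteq C$ and $v\in\Lambda$, let $w^H_v=w_v$ if the neighbor of $v$ is the root or lies in $H$, and let $w^H_v=2w_v$ otherwise. Opening the root and the vertices of $Y$ costs exactly $w^{Y\cap C}(\Lambda\setminus Y)$.

### 4.1 Stage I: Splitting the Objective

For independent $H\subseteq C$, define

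$$G(H)=\min\{w^H(\Lambda\setminus Y):\ Y\supseteq H\text{ is a base of }\mathcal N\}.$$

The greedy algorithm computes $G(H)$, together with a solution of cost at most $G(H)$. Also $\min_HG(H)=\mathsf{Opt}$. Fix a minimizer $H^*$.

Let $L^H_t=\{v\in\Lambda:w^H_v>t\}$. The greedy algorithm, started from $H$, rejects exactly $\nu(L^H_t\cup H)$ leaves of weight greater than $t$. Therefore

$$G(H)=\int_0^\infty\nu(L^H_t\cup H)\,dt.$$

We separate the two roles of $H$ in this formula by setting

$$A(H)=\int_0^\infty\nu(L^H_t)\,dt,\qquad Q(H)=\int_0^\infty\big(\nu(L^\emptyset_t\cup H)-\nu(L^\emptyset_t)\big)\,dt .$$

Thus $A(H)$, which is defined for all $H\subseteq C$, is the cost if the centers in $H$ could be opened for free. The term $Q(H)$ is the price of opening them when no leaf receives a discount.

Let $\ell(Y)=w^\emptyset(\Lambda\setminus Y)$, and let $Y^\circ$ be a base minimizing $\ell$. For independent $H$, the same greedy formula gives

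$$Q(H)=\min\{\ell(Y):Y\supseteq H\text{ is a base}\}-\ell(Y^\circ).\tag{4.3}$$

**Lemma 4.1.** *For every independent $H\subseteq C$,*

$$A(H)+\tfrac12Q(H)\le G(H)\le A(H)+Q(H)\qquad\text{and}\qquad A(\emptyset)\le2A(H).$$

*Proof.* Since $w^\emptyset/2\le w^H\le w^\emptyset$, we have $L^\emptyset_{2t}\subseteq L^H_t\subseteq L^\emptyset_t$. The set $H$ is disjoint from $\Lambda$. By supermodularity, $\nu(L\cup H)-\nu(L)$ is therefore nondecreasing in $L\subseteq\Lambda$. Integrating this difference over $t$ for the three nested sets gives $Q(H)/2\le G(H)-A(H)\le Q(H)$. Integrating $\nu(L^\emptyset_{2t})\le\nu(L^H_t)$ gives the last inequality. ∎

**Lemma 4.2.** *The function $f(Y)=A(\emptyset)-A(Y\cap C)$ is nondecreasing and submodular, and $0\le f\le A(\emptyset)\le2\,\mathsf{Opt}$.*

*Proof.* Fix $t$. Let $D_c$ be the set of leaves $v$ adjacent to $c$ with $w_v\le t<2w_v$. Then $L^H_t=L^\emptyset_t\setminus\bigcup_{c\in H}D_c$. The function $Z\mapsto\nu(L^\emptyset_t)-\nu(L^\emptyset_t\setminus Z)$ is nondecreasing and submodular. Both properties survive substituting $Z=\bigcup_{c\in H}D_c$ and integrating over $t$. Finally, $A(\emptyset)\le2A(H^*)\le2G(H^*)$ by Lemma 4.1. ∎

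### 4.2 Stage II: Choosing the Centers

Let $\tau=0.739$, $\eta=1/4000$, $n=|\Lambda\cup C|$ and $B=A(\emptyset)$. Put $N=n^2/\eta$, $\delta=\tau/N$ and $\lambda_i=(1-\delta)^{N-i}$.

The algorithm chooses bases $Y_0,\dots,Y_{N-1}$. Given $Y_0,\dots,Y_{i-1}$, let $R_i$ be the union of independent samples from these bases, where each element of each base is taken with probability $\delta$. In particular $R_0=\emptyset$.

1. For $i=0,\dots,N-1$:
   - (a) Estimate each $g_i(v)=\mathbb E[f(R_i\cup\{v\})-f(R_i)]$ within $\eta B/n$ by sampling. Call the estimate $\hat g_i(v)$.
   - (b) Let $Y_i$ be a base maximizing $\lambda_{i+1}\sum_{v\in Y}\hat g_i(v)-\ell(Y)$.
2. Apply swap rounding to $y=\delta\sum_i\mathbf 1_{Y_i}+(1-\tau)\mathbf 1_{Y^\circ}$, obtaining a base $Y$.
3. Return the greedy solution for $G(Y\cap C)$ or for $G(\emptyset)$, whichever value is smaller.

By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta$.

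We use the following property of swap rounding [5]. Given a convex combination $y$ of bases, it returns a random base $Y$ with $\mathbb E\,\mathbf 1_Y=y$ and $\mathbb E f(Y)\ge\mathbb E f(R(y))$. Here $R(y)$ contains each $v$ independently with probability $y_v$.

**Lemma 4.3.** *Whenever all estimates are accurate, the expectation over Step 2 satisfies*

$$\mathbb E\,G(Y\cap C)\le(1+e^{-\tau})A(H^*)+\tau Q(H^*)+3\eta B.$$

*Proof.* Let $Y^*\supseteq H^*$ attain the minimum in (4.3), and let $F_i=\mathbb Ef(R_i)$. Write $g_i(Z)=\sum_{v\in Z}g_i(v)$. Counting only the outcomes in which exactly one element of $Y_i$ is sampled gives

$$F_{i+1}-F_i\ge\delta(1-\delta)^n g_i(Y_i)\ge\delta\,g_i(Y_i)-n^2\delta^2B .$$

Monotonicity and submodularity give $g_i(Y^*)\ge f(H^*)-F_i$. The choice of $Y_i$ gives

$$\lambda_{i+1}g_i(Y_i)-\ell(Y_i)\ge\lambda_{i+1}g_i(Y^*)-\ell(Y^*)-2\eta B.$$

Combine these three inequalities, using $\lambda_i=(1-\delta)\lambda_{i+1}$ and $n^2\delta\le\eta$:

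$$\lambda_{i+1}F_{i+1}-\lambda_iF_i-\delta\,\ell(Y_i)\ \ge\ \delta\lambda_{i+1}f(H^*)-\delta\,\ell(Y^*)-3\delta\eta B .$$

Sum over $i$. Since $\sum_i\delta\lambda_{i+1}=1-(1-\delta)^N\ge1-e^{-\tau}$, we obtain

$$F_N-\delta\sum_i\ell(Y_i)\ \ge\ (1-e^{-\tau})f(H^*)-\tau\,\ell(Y^*)-3\eta B.\tag{4.4}$$

Each $v$ lies in $R_N$ independently, with probability at most $y_v$. Hence $\mathbb Ef(Y)\ge F_N$. By (4.3),

$$\mathbb E\,Q(Y\cap C)\le\mathbb E\,\ell(Y)-\ell(Y^\circ)=\delta\sum_i\ell(Y_i)-\tau\,\ell(Y^\circ).$$

Lemma 4.1 and (4.4) now give

$$\mathbb E\,G(Y\cap C)\le A(\emptyset)-(1-e^{-\tau})f(H^*)+\tau Q(H^*)+3\eta B.$$

The first two terms equal $e^{-\tau}A(\emptyset)+(1-e^{-\tau})A(H^*)$, which is at most $(1+e^{-\tau})A(H^*)$. ∎

Both $1+e^{-\tau}$ and $2\tau$ are at most $1.478$, and $A(H^*)+Q(H^*)/2\le\mathsf{Opt}$. So the bound in Lemma 4.3 is at most $(1.478+6\eta)\mathsf{Opt}$. If an estimate fails, the output still costs at most $G(\emptyset)=B\le2\,\mathsf{Opt}$. The expected cost is therefore at most $(1.478+8\eta)\mathsf{Opt}$.

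**Theorem 4.1.** *For shallow instances with an arbitrary matroid, a randomized polynomial-time algorithm always returns an independent set, and its expected cost is at most $1.48\cdot\mathsf{Opt}$.*

## 5 The Line and Ultrametrics

A metric is an *ultrametric* if no triangle has a unique longest side. We show that one such triangle, repeated, is enough for hardness.

**Lemma 5.1.** *There is a constant $\gamma>0$ for which the following holds. Consider CNF formulas with two or three literals per clause, in which every variable occurs twice positively and once negatively. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*

*Proof.* Such a gap is known for 3-CNF formulas in which every variable occurs five times [9]. Replace each variable by five copies, one per occurrence, and join the copies by a cycle of five implications. This multiplies the number of clauses by four and preserves satisfiability.

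If the copies of a variable disagree, one of its implications is violated, and making the copies agree affects at most five original clauses. So the gap shrinks by only a constant factor. Each copy occurs three times and with both signs. Negating copies where necessary gives the stated form. ∎

Fix a triangle $\Delta=\{a,b,c\}$ with rational distances $0<d(a,b)\le d(a,c)<d(b,c)$. Give its vertices the weights $w_a=w_b=1/d(a,b)$ and $w_c=1/d(a,c)$. Let $\beta=d(b,c)/d(a,c)-1>0$.

Given a formula from Lemma 5.1 with $m$ clauses, take one copy of $\Delta$ per variable. Place the copies at pairwise distance at least $d(b,c)$, with one facility at each vertex. Vertex $a$ represents the negative occurrence, and $b,c$ represent the positive ones. Each clause is a type. Its sites are its occurrences, and its quota is their number minus one.

If the formula is satisfiable, close one true occurrence in each clause and open everything else. A closed $a$ has $b$ open, and a closed $b$ or $c$ has $a$ open. Every closed vertex pays $1$, so the cost is $m$.

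Conversely, any solution closes at least one occurrence per clause, and each closed vertex pays at least $1$. Call a variable *inconsistent* if $a$ and at least one of $b,c$ are closed. That closed $b$ or $c$ is at distance at least $d(b,c)$ from every open facility, so it pays at least $1+\beta$. With $q$ inconsistent variables, the cost is at least $m+\beta q$.

Set a variable to false exactly when its vertex $a$ is closed. Every violated clause then contains a positive occurrence of an inconsistent variable, so at most $2q$ clauses are violated. In the No case, $q\ge\gamma m/2$ and the cost is at least $(1+\beta\gamma/2)m$.

On the line, use the triples $(b,a,c)=(4i,\,4i+1,\,4i+2)$. All weights are then $1$.

**Theorem 5.1.** *For every fixed non-ultrametric triangle $\Delta$ with rational distances, Matroid Median with weighted clients is APX-hard on copies of $\Delta$ placed at pairwise distances at least its diameter. It is APX-hard on the line with unit weights, one facility per vertex, and at most three sites per type.*

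Now let $d$ be an ultrametric of diameter $D$, and let $F(v,t)$ be the set of facilities within distance $t$ of $v$. These sets form a laminar family $\mathcal L$ that contains $F$. For fixed $y$ with $y(F)\ge1$, the best assignment in $(\mathsf{LP})$ costs

$$\sum_vw_v\int_0^D\big(1-y(F(v,t))\big)^+dt\ =\ \sum_{Z\in\mathcal L}\alpha_Z\,\big(1-y(Z)\big)^+$$

for coefficients $\alpha_Z\ge0$ that do not depend on $y$.

Let $y^*$ be optimal. For each $Z\in\mathcal L$, impose $y(Z)\le1$ if $y^*(Z)<1$, and $y(Z)\ge1$ otherwise. Intersect these constraints with the matroid polytope. The resulting polytope contains $y^*$, and the objective is affine on it.

As in [18, Lemma 3.2], each vertex is determined by a chain of tight rank constraints, tight constraints from $\mathcal L$, and zero coordinates. The incidence matrix of two laminar families is totally unimodular [23], so every vertex is integral. An optimal vertex, which the ellipsoid method finds, is a nonempty independent set that costs no more than $y^*$.

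**Theorem 5.2.** *On ultrametrics, the value of $(\mathsf{LP})$ equals $\mathsf{Opt}$, and Matroid Median is solvable in polynomial time.*

The embeddings of [8] can be taken to produce ultrametrics. So the tree-embedding route discussed in [18] does give an $O(\log|V|)$-approximation, even though general trees are hard.

### 5.1 The LP Integrality Gap for Shallow Instances

In a shallow instance, every client is within distance $2$ of the free root. Replace every positive distance by $2$. This gives an ultrametric and at most doubles the LP value. Apply Theorem 5.2 and add the root. The resulting solution costs at most twice the original LP value.

The usual star example shows that the factor $2$ is tight. Attach to the root one center with $N\ge3$ unit-weight leaves. Let one type have the center and the leaves as its sites, with quota $N-1$. A solution either closes the center and a leaf, or closes two leaves, so it costs at least $2$. The LP can open the center to extent $1/(N-1)$ and each leaf to extent $1-1/(N-1)$, at cost $N/(N-1)$.

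Thus the integrality gap on shallow instances is exactly $2$, and Theorem 4.1 cannot be proved against $(\mathsf{LP})$.

## A Proof of Lemma 2.1

A Label Cover instance is a biregular bipartite graph with sides $I,J$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its end in $I$ to the label of its end in $J$. For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied [1, 22, 9].

Assume $\epsilon<1$, and set

$$\sigma_0=\ln(1/\epsilon),\qquad q=1+\lceil3/\epsilon\rceil,\qquad R=\lceil3q\sigma_0/\epsilon\rceil,\qquad\delta=\epsilon/(3q^2R^2).$$

The elements of $U$ are the tuples $(j,e_1,\dots,e_q,\phi)$, where $j\in J$, each $e_t$ is an edge at $j$, and $\phi:\Sigma'\to\{1,\dots,q\}$. Let $i_t$ be the end of $e_t$ in $I$. For $i\in I$ and $a\in\Sigma$, the set $A_{i,a}$ consists of the tuples for which some $t$ has $i_t=i$ and $\phi(\pi_{e_t}(a))=t$. Let $k=|I|$.

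**Yes case.** Take the $k$ sets named by a satisfying labeling. If $j$ has label $b$, then a tuple at $j$ is covered through the index $t=\phi(b)$.

**No case.** Fix $\mathcal B$, and let $\sigma=|\mathcal B|/k$. If $\sigma>\sigma_0$ there is nothing to prove, so assume $\sigma\le\sigma_0$. Let $L_i=\{a:A_{i,a}\in\mathcal B\}$. In a uniformly random tuple each $i_t$ is uniform on $I$, so $\mathbb E|L_{i_t}|=\sigma$.

Say that a tuple *clashes* if the sets $\pi_{e_t}(L_{i_t})$ are not pairwise disjoint. This does not depend on $\phi$. Without a clash, a random $\phi$ leaves the tuple uncovered with probability at least $(1-1/q)^{\sum_t|L_{i_t}|}$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/q)^{q\sigma}-\Pr[\text{clash}]\ \ge\ e^{-\sigma}-\frac1{q-1}-\Pr[\text{clash}].$$

Let $p$ be the probability that $|L_{i_1}|,|L_{i_2}|\le R$ and their projections intersect. Label each $i$ by a random member of $L_i$. Label each $j$ by choosing a random edge at $j$ and projecting an independent random member of the list at its other end. Use arbitrary labels for empty lists. This satisfies at least a $p/R^2$ fraction of the edges in expectation, so $p\le R^2\delta$.

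By Markov's inequality and a union bound,

$$\Pr[\text{clash}]\le q\sigma_0/R+q^2R^2\delta\le2\epsilon/3.$$

Since $1/(q-1)\le\epsilon/3$, the uncovered fraction is at least $e^{-\sigma}-\epsilon$. ∎
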